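# A sharp threshold for the emergence of finite state automata under temporal information maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Infomax, the maximization of stochastic interaction, has been observed to turn input-driven Markov chains into almost deterministic automata whose units look random. The measure tests this randomness on single units with one step of memory. We let it test groups of $k$ units with $m$ steps of memory, and solve the resulting global optimization problem for large stationary networks. Let there be $N$ binary units, $n$ of them internal, and fix $k$ and an irreducible Markov input with entropy rate $h$ bits. The maximal interaction is $n-(k-h-N/m)^+ + o(1)$, uniformly in $1\le m\le\infty$, and every maximizer generates $(k-h-N/m)^+ + o(1)$ bits of noise per step.

For $0<h<k$ this gives a sharp transition at $m=N/(k-h)$. Below this depth by any constant factor, almost every deterministic automaton is optimal up to an exponentially small error. Above it by any constant factor, every deterministic automaton loses a fixed fraction of the optimum. There, each group in a maximizer carries asymptotically the whole information rate of the input, as Linsker's Infomax principle demands. For $h>0$, the optimum can be approached within any fixed tolerance by networks that simulate a prescribed finite automaton, and also by networks made of delay lines and $O(\log n)$ further units.

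## 1 Introduction

How neurons that fire irregularly can take part in orderly computations is an old question of brain theory. One line of answers derives network structure from an information theoretic optimization. For feedforward systems the model case is the Infomax principle of Linsker (1988), which maximizes the mutual information between input and output. Dependence among simultaneously active units is measured by multi-information, whose global maximizers were studied by Ay & Knauf (2006). Its counterpart for a Markov transition $X\to X'$ is the *stochastic interaction* (Ay, 2015),

$$I=\sum_\nu H(X'_\nu\mid X_\nu)-H(X'\mid X).\tag{1}$$

Its maximization is called Temporal Infomax (Ay & Wennekers, 2003).

Wennekers & Ay (2005) clamped some of the units to a prescribed input process and optimized the others. Their simulations produced finite state automata, deterministic or nearly so, with apparently random single units. In a variant of the simulated model they also bounded the number of successors of each state at a local maximizer. They proposed that automata-like computation may be grounded in an information principle, much as receptive fields are.

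One of their examples exposes a gap in this proposal. In their section 3.7, a unit that repeats the pattern $0011$ receives the highest possible score, although, as they remark, two steps of memory would predict it. So determinism might be optimal only because the test of randomness in (1) is weak. Does it survive a stronger test? Does the principle ever force the automaton to attend to its input? And how is it related to Linsker's principle?

We answer these questions for large networks. Suppose that $k$ units are watched for $m$ steps. To look random they must display $km$ bits. A network of $N$ units stores at most $N$ bits, and an input of entropy rate $h$ supplies $hm$ more. Up to lower order terms, determinism turns out to be optimal exactly as long as

$$km<N+hm.\tag{2}$$

Beyond this point every maximizer supplies just the missing bits as noise, and wastes none of its input.

The necessity of (2) is a short entropy calculation. The main work is to show that one time-independent transition table can exhaust this budget in all groups at once, with a *total* error that tends to zero. We prove that almost every table does so, and that some very sparse networks do too. As a by-product, for any input of positive entropy rate, almost every deterministic automaton is a local maximizer of the original measure (1). This confirms the expectation of Wennekers & Ay (2005, section 3.6) that local maximizers are very numerous.

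Several ingredients have precedents outside neuroscience. The entropy calculation goes back to Birch (1962). Sharan et al. (2018) showed that a predictor with memory $m$ loses at most $(\log S)/m$ bits on a hidden Markov model with $S$ states, and that this is tight up to a constant factor. Our results show that the constant is one. Marzen et al. (2023) computed such finite-memory entropies numerically for a different ensemble of random machines. Ryabko (2015) constructed processes of low entropy with uniform blocks of a given length. The extraction of random bits at the entropy rate by block maps is well understood (Vembu & Verdú, 1995; Hayashi & Watanabe, 2016). In our problem the extractor runs in real time, its memory is counted, and every unit of that memory must itself look random.

Section 2 defines the measure, and section 3 describes the systems that approach its maximum. Section 4 derives the upper bound and states the theorems. Section 5 discusses their meaning and their limits. The remaining proofs are in the appendix.

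## 2 Temporal Infomax at Depth $m$ on Constrained Markov Chains

Consider $N$ binary units. Of these, $n$ are *internal* and the rest form the *periphery* $\partial$. A state is a pair $x=(z,a)$, where $z\in\{0,1\}^n$ and $a$ belongs to a set $\Sigma\subseteq\{0,1\}^\partial$. As in Wennekers & Ay (2005), kernels have the form

$$K(z',a'\mid z,a)=K'(z'\mid z,a)\,K^\partial(a'\mid a).\tag{3}$$

The peripheral kernel $K^\partial$ is fixed and irreducible on $\Sigma$, and it may be periodic. We write $p^\partial$ for its stationary distribution and $h$ for its entropy rate. Logarithms are to base 2.

A *system* is a pair $(p,K)$ with $K$ of the form (3) and $p$ stationary for $K$. It defines a stationary process $X_t=(Z_t,A_t)$. Its *noise* is

$$r=H(Z_1\mid X_0),$$

so that $H(X_1\mid X_0)=h+r$. The system is *deterministic* if $r=0$. In that case $Z_{t+1}=\delta(Z_t,A_t)$ almost surely for some transition table $\delta$. It is *parallel* if the internal units update independently given the current state.

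Fix $k\ge1$, let $n\ge 2k$ be a multiple of $k$, and divide the internal units into *groups* of $k$ consecutive units. For a group $G$ with activity $Y_t$, put

$$h_m(G)=H(Y_m\mid Y_0,\dots,Y_{m-1}).$$

This decreases in $m$ to the entropy rate $h_\infty(G)$. The *interaction at depth* $m\in\{1,2,\dots,\infty\}$ is

$$I_m(p,K)=\sum_G h_m(G)-r=n-u_m-r,\qquad u_m:=\sum_G\bigl(k-h_m(G)\bigr)\ge0.\tag{4}$$

It is the Kullback-Leibler divergence rate of the process from the product of the input and the order-$m$ Markov approximations of the groups. For $k=m=1$ it is the internal interaction in equation (16) of Wennekers & Ay (2005), which differs from (1) by a constant.

Let $I_m^*$ be the maximum of $I_m$ over all systems. It exists because the set of systems is compact and $I_m$ is upper semicontinuous. We also need the rate at which a group transmits information about the input,

$$\mathcal T(G)=\lim_{t\to\infty}\tfrac1t\,I(A_0,\dots,A_{t-1};Y_1,\dots,Y_t)\le\min\{h,k\}.$$

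This is the quantity that Linsker's principle would maximize.

All asymptotic statements are for $n\to\infty$ with $k$ and the periphery fixed. We use $1/\infty=0$ and $y^+=\max\{y,0\}$.

## 3 Examples of systems with large interaction

### 3.1 Two systems that ignore their input

Take a cyclic sequence over $\{0,1\}^k$ that contains each word of length $n/k$ exactly once (de Bruijn, 1946; the construction works for any alphabet). Let the internal state be a window of that length moving along the sequence, started at a uniform position. Then $r=0$, and $h_m(G)=k$ for $m<n/k$. Hence

$$I_m^*=n\qquad\text{for } m<n/k.$$

At these depths all global maximizers are deterministic, and some have $\mathcal T(G)=0$.

Next, let the first group toss $k$ fair coins at each step, and let all other groups copy it with a delay of one step. This parallel system has $r=k$ and $u_m=0$, so

$$I_m^*\ge n-k\qquad\text{for all } m.\tag{5}$$

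### 3.2 Automata with one noisy group

Let $\delta:\{0,1\}^n\times\Sigma\to\{0,1\}^n$ be a table and let $q\in[0,\frac12]$. Define a parallel kernel $K_{\delta,q}$ by

$$Z_{t+1}=\delta(Z_t,A_t)\oplus(\xi_{t+1},0,\dots,0),\tag{6}$$

where the $\xi_t\in\{0,1\}^k$ consist of independent bits, each equal to 1 with probability $q$. The noise is $r=kH_2(q)$, with $H_2$ the binary entropy. It can take any value in $[0,k]$.

Such a system can contain a prescribed automaton $f:Q\times\Sigma\to Q$. After adding unused states we may assume $Q=\{0,1\}^e$. Choose $2e$ units from $2e$ different groups other than the first, and arrange them in pairs. Let $\phi(z)\in Q$ list the parities of these pairs. We say that $\delta$ *simulates* $f$ if

$$\phi(\delta(z,a))=f(\phi(z),a)\qquad\text{for all } z,a.$$

Then $\phi(Z_t)$ follows $f$ without error, whatever the value of $q$.

### 3.3 Delay lines closed through a small core

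Write $n=c+dL$, where $c\ge2k$ and $d\ge0$ are multiples of $k$ and $L\ge1$. Let the internal state be

$$Z_t=(S_t,D_t,D_{t-1},\dots,D_{t+1-L}),\qquad S_t\in\{0,1\}^c,\quad D_t\in\{0,1\}^d.$$

Given a table $\delta:\{0,1\}^{c+d}\times\Sigma\to\{0,1\}^{c+d}$, put

$$(S_{t+1},D_{t+1})=\delta(S_t,D_{t+1-L},A_t)\oplus(\xi_{t+1},0,\dots,0).\tag{7}$$

Only $c+d$ units compute anything. Each of the others copies its predecessor in one of $d$ delay lines. For $d=0$ we recover (6).

## 4 Analytical Results

### 4.1 The entropy budget

**LEMMA 4.1.** *For every system, every group $G$ and every $m$,*

$$h_m(G)-\frac{H(X_0)}m\;\le\;h_\infty(G)\;\le\;\mathcal T(G)+r\;\le\;h+r.\tag{8}$$

**PROOF.** For the first inequality we may take $m$ finite. Cut $Y_1,\dots,Y_{jm}$ into $j$ blocks of length $m$, and condition each block on the full states before it. The Markov property and stationarity give

$$H(Y_1,\dots,Y_{jm})\ge jH(Y_1,\dots,Y_m\mid X_0)\ge j\bigl(m\,h_m(G)-H(X_0)\bigr).$$

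Divide by $jm$ and let $j\to\infty$. The second inequality follows from

$$H(Y_1,\dots,Y_t\mid A_0,\dots,A_{t-1})\le H(Z_0,\dots,Z_t\mid A_0,\dots,A_{t-1})\le n+tr.$$

The third holds because $\mathcal T(G)\le h$. □

Since $H(X_0)\le N$, every group satisfies

$$k-h_m(G)\ge k-h-N/m-r.\tag{9}$$

A system must therefore pay at least

$$\rho_m:=\Bigl(k-h-\frac Nm\Bigr)^{+},$$

in predictability or in noise. In (4), predictability is charged once for each group, whereas noise is charged only once.

### 4.2 Theorems

The main theorem says that $\rho_m$ is all that has to be paid, and it describes every system that comes close.

**THEOREM 4.2.** *There are numbers $\varepsilon_n\to0$, depending only on $k$ and the periphery, such that*

$$n-\rho_m-\varepsilon_n\;\le\;I_m^*\;\le\;n-\rho_m\qquad\text{for all } 1\le m\le\infty.$$

*The lower bound is reached by parallel systems. Every system with $I_m\ge n-\rho_m-\eta$, and so every global maximizer with $\eta=\varepsilon_n$, satisfies:*

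1. *$|r-\rho_m|\le\eta$ and $u_m\le2\eta$;*
2. *$\mathcal T(G)\ge\min\{h,\;k-N/m\}-\eta$ for every group $G$;*
3. *$H(X_0)\ge\min\{N,\;m(k-h)\}-m\eta$, if $m$ is finite.*

The lower bound follows from either of the next two theorems. In both we fix $q\in[0,\frac12]$ and $\mu\in(0,\infty]$, put $r=kH_2(q)$ and $g=h+r$, and assume

$$g>0,\qquad g+1/\mu>k.\tag{10}$$

For $\mu=\infty$, the range $m\le\mu N$ includes $m=\infty$.

**THEOREM 4.3.** *Assume (10), and choose the table $\delta$ in (6) uniformly at random. There is $\kappa>0$ such that, for large $n$, the following holds with probability at least $1-2^{-\kappa n}$. Every stationary distribution $p$ of $K_{\delta,q}$ satisfies*

$$I_m(p,K_{\delta,q})\ge n-r-2^{-\kappa n}\qquad\text{for all } m\le\mu N.$$

*The same is true if $\delta$ is uniform among the tables that simulate a fixed finite automaton.*

**THEOREM 4.4.** *Assume (10). There are systems of the form (7), with $c+d=O(\log n)$, such that $I_m\ge n-r-O(1/n)$ for all $m\le\mu N$.*

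Taking $q=0$ locates the threshold for determinism.

**COROLLARY 4.5.** *Let $h>0$ and fix $\mu\in(0,\infty]$.*

1. *Suppose $h+1/\mu>k$ and $m\le\mu N$. For large $n$, all but a fraction $2^{-\kappa n}$ of the deterministic automata have $I_m\ge I_m^*-2^{-\kappa n}$ in every stationary distribution. Every global maximizer has $r\le2^{-\kappa n}$.*
2. *Suppose $h+1/\mu<k$ and $m\ge\mu N$. Every deterministic system has $I_m\le n(h+1/\mu)/k$, whereas $I_m^*\ge n-k$. For a uniformly random deterministic automaton, $h_m(G)\to h$ in probability, uniformly in $G$, in $m$ and in the stationary distribution.*

For $0<h<k$, the conditional entropy $h_m(G)$ of a typical automaton thus falls abruptly from $k$ to $h$ at the depth $N/(k-h)$. Just below this depth, $h_m(G)-h_\infty(G)$ is close to $N/m$. This is the sharp form of the bound of Sharan et al. (2018) announced in section 1.

The last result includes the original measure, $k=m=1$.

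**COROLLARY 4.6.** *Let $h>0$ and fix $m<\infty$. All but an exponentially small fraction of the deterministic automata are, with a suitable stationary distribution, local maximizers of $I_m$ among all systems.*

## 5 Summary and Discussion

For an input with $0<h<k$, the global maximizers pass through three regimes as the depth grows.

| Depth | Noise $r$ | Input information $\mathcal T(G)$ in each group |
|---|---|---|
| $m<n/k$ | $0$ | can be $0$ |
| $N/k<m\le N/(k-h)$ | $o(1)$ | at least $k-N/m-o(1)$ |
| $m>N/(k-h)$ | $k-h-N/m+o(1)$ | $h-o(1)$ |

The emergence of automata is therefore no artefact of the one-step measure. It persists to depths proportional to the size of the network, and for $h>k$ it persists at every depth. Dependence on the input is a separate effect. It is forced only when the observed window holds more bits than the network can store.

The two Infomax principles meet in the third regime, and at $m=\infty$ they meet for every input. There, Theorem 4.2 shows that maximizing interaction maximizes the information transmitted by each single group, up to $o(1)$. If $m$ lies beyond the threshold but is still $O(N)$, part 3 of the theorem also gives $H(X_0)=N-o(N)$. The spatial multi-information is then $o(N)$, although the temporal interaction is $N-O(1)$.

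Wennekers & Ay (2005) noticed that their optimized kernels looked randomly scattered and depended little on the periphery. For large networks, Theorem 4.3 gives a reason. A table drawn without knowledge of the input is nearly optimal once the single number $q$ has been adjusted. For $h>0$, the principle is consequently compatible with any fixed finite state computation, but it does not single one out.

The results also bear on multiple electrode recordings. In a typical automaton with $0<h<k$, a group of $k$ units shows almost no structure in windows shorter than the critical depth, although the network is completely deterministic. Theorem 4.4 shows that this needs no dense connectivity. A few chains of copying units, reminiscent of synfire chains (Abeles, 1991), are enough when they are closed through a small core.

Our results are asymptotic in $n$, and the computing units are arbitrary Boolean gates, not threshold neurons. We do not analyze a learning rule. At the critical depth itself, Theorem 4.2 gives the optimal value and shows that the noise tends to zero. It does not decide whether exactly deterministic automata come within $o(1)$ of the optimum there.

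## A Proofs

Lemma A.1 uses the collision argument of the leftover hash lemma (Impagliazzo et al., 1989). It splits a pair of trajectories into merged and unmerged stretches, as in the analysis of random convolutional codes (Viterbi, 1967). Lemma A.2 extends to Markov inputs the kind of bound that Addario-Berry et al. (2020) proved for simple random walks on random digraphs. Its proof reveals many walks in turn, as in Bordenave et al. (2019).

Assume $g>0$ and fix $g_0\in(0,g)$. The *letters* $W_t=(A_t,\xi_t)$ form an irreducible Markov chain on their support, with entropy rate $g$. Let $\pi(w)$ be the stationary probability of a word $w$. There are $C,\theta>0$ with the following properties.

- **(W1)** Given any past, the next letters spell $w$ with probability at most $C\pi(w)$.
- **(W2)** The words of length $j$ with $\pi(w)>2^{-jg_0}$ have total probability at most $C2^{-\theta j}$.
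- **(W3)** Every word of length $j$ has $\pi(w)\le C2^{-\theta j}$.

Property (W1) holds because the stationary probabilities of single letters are bounded below. Property (W2) follows because averages along a finite irreducible chain deviate from their mean by a fixed amount with exponentially small probability (Dembo & Zeitouni, 1998, section 3.1). For (W3), note that the chain is not a deterministic cycle. Hence every path with more steps than there are letters uses a transition of probability less than one.

Below, $C$ may change from line to line. It depends only on the periphery, $k$, $q$, $g_0$ and the constant $B$ introduced next.

### A.1 A window of one group is nearly uniform

Consider (7) with a random table that is independent of the letters and of the initial state. Fix integers $T\ge0$ and $M\ge1$, and put $\ell=T+M$. For $B\ge1$ and $\gamma\ge0$, call the table *$(B,\gamma)$-spread* if, given the values of any fewer than $2\ell$ entries, every other entry takes prescribed values

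- on any $i$ coordinates with probability at most $B2^{-i}$, and
- on any one group with probability at most $(1+\gamma)2^{-k}$.

Put $b=k+\log B$ and $\beta=(d-b)^+/\lceil M/L\rceil$. Let $Y_t$ be one of the groups in $(S_t,D_t)$. Let $P_\delta$ be the law of the window $(Y_{T+1},\dots,Y_\ell)$ given $\delta$, and let $U$ be the uniform law on windows.

**LEMMA A.1.** *Let $\delta$ be $(B,\gamma)$-spread. Suppose that either*

*(a) $T=0$, the letters are stationary, and $Z_0$ is uniform and independent of them; or*

*(b) $d=0$, the state $X_0$ is fixed, and $Tg_0\ge c$.*

*Then for every $\Delta\ge1$ we have $\mathbb E\|P_\delta-U\|_1\le3\sqrt\sigma$, where*

$$\sigma=M\gamma+C\ell^3\Bigl(2^{-\theta\Delta}+2^{-c+g\Delta+M(k-g_0-\beta)^+}\Bigr).$$

**PROOF.** Step $t$ of a run, for $0\le t<\ell$, reads the entry of $\delta$ at $(S_t,D_{t+1-L},A_t)$. The steps in $J=\{T,\dots,\ell-1\}$ produce the window. Write $\bar S_t$ for the last $c-k$ bits of $S_t$, which the noise does not touch.

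*Step 1: good runs.* Call a run *good* if $\bar S_0,\dots,\bar S_\ell$ are distinct and every subword $w$ of $W_1\cdots W_\ell$ satisfies

$$\pi(w)\le2^{-(|w|-\Delta)g_0}.\tag{11}$$

As long as the $\bar S_t$ are distinct, each step reads a new entry. It then repeats an earlier $\bar S$ with probability at most $\ell B2^{k-c}$. Condition (11) can fail only for $|w|>\Delta$. By (W1) and (W2), a run therefore fails to be good with probability at most

$$\alpha=C\ell^2\bigl(2^{-c}+2^{-\theta\Delta}\bigr).$$

Let $\nu_\delta(y)$ be the probability, given $\delta$, that the run is good and has window $y$. Take two runs that are independent given $\delta$, and mark the second with primes. Then $\mathbb E\sum_y\nu_\delta(y)^2$ is the probability that both are good and have the same window. To bound it, condition on a good first run, including the entries it reads.

*Step 2: rides.* Call step $t$ of the second run *old* if it reads the same entry as some step $s$ of the first. This $s$ is unique, and $\bar S'_{t+1}=\bar S_{s+1}$. If step $t+1$ is also old, it must therefore match step $s+1$. In that case $A'_{t+1}=A_{s+1}$ and $S'_{t+1}=S_{s+1}$, and the latter forces $\xi'_{t+1}=\xi_{s+1}$.

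A *ride* is a maximal interval of old steps. It is described by a triple $(t,s,j)$, meaning that steps $t,\dots,t+j-1$ match steps $s,\dots,s+j-1$. It requires

$$W'_{t+i}=W_{s+i}\qquad(1\le i<j).\tag{12}$$

The *pattern* of the second run is the set of its rides that meet $J$. For such a ride, let $j^\circ\le M$ be the number of its steps in $J$.

*Step 3: the cost of a pattern.* Fix a possible pattern $\Pi$. Let $E_\Pi$ be the event that the second run is good, has pattern $\Pi$, and has the same window as the first. The rides are disjoint. By (W1) and (11), the conditions (12) hold for all of them with probability at most

$$\prod_{\Pi}C\,2^{-(j-1-\Delta)g_0}.\tag{13}$$

Now condition on $W'$ as well. The event $E_\Pi$ imposes three further kinds of conditions.

- **(Y)** $Y'_{t+1}=Y_{t+1}$ for each step $t\in J$ outside the rides.
- **(S)** $\bar S'_t=\bar S_s$ for each ride $(t,s,j)$ in $\Pi$. In case (b) we drop this condition if $t=0$.
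- **(D)** $D'_{t+1-L}=D_{s+1-L}$ whenever $t$ is the first old step in its residue class modulo $L$ and matches $s$. We use these conditions only if $d>b$. We are then in case (a), where $\Pi$ lists all old steps.

Each condition prescribes bits of the entry read at a step that is not old, namely step $t$, $t-1$ or $t-L$, respectively. If that index is negative, the condition prescribes bits of the uniform initial state, and different conditions concern different initial bits.

In a good second run, a step that is not old reads an entry that neither run has read before. We can therefore reveal these entries in order and use the spread property. Assign the factor $(1+\gamma)2^{-k}$ to each (Y), the factor $2^{b+k-c}$ to each (S), and the factor $2^{b-d}$ to each (D). At each step, the product of the assigned factors bounds the conditional probability. Indeed, if (Y) occurs together with (S) or (D), we ignore (Y), and the extra $2^k$ in $2^b=2^kB$ compensates for its factor.

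There are $M-\sum_\Pi j^\circ$ conditions (Y). A residue class contains at most $\lceil M/L\rceil$ steps of $J$, so the factors (D) multiply to at most $2^{-\beta\sum_\Pi j^\circ}$. Together with (13), this gives

$$2^{kM}\,\mathbb P(E_\Pi)\le(1+\gamma)^M\prod_\Pi C\,2^{-c+g\Delta+j^\circ(k-g_0-\beta)}.\tag{14}$$

One case needs comment. In case (b), a ride with $t=0$ has no condition (S). But it has $j-j^\circ=T$, so (13) supplies the missing factor $2^{-Tg_0}\le2^{-c}$.

*Step 4: summation.* There are at most $\ell^3$ triples. Put $\zeta=C\ell^3\,2^{-c+g\Delta+M(k-g_0-\beta)^+}$. Summing (14) over all patterns yields

$$2^{kM}\,\mathbb E\sum_y\nu_\delta(y)^2\le(1+\gamma)^M(1+\zeta/\ell^3)^{\ell^3}\le \exp(M\gamma+\zeta).$$

Since $\mathbb E\sum_y\nu_\delta(y)\ge1-\alpha$, the Cauchy-Schwarz inequality gives

$$\bigl(\mathbb E\|\nu_\delta-U\|_1\bigr)^2\le2^{kM}\,\mathbb E\sum_y\bigl(\nu_\delta(y)-2^{-kM}\bigr)^2\le \exp(M\gamma+\zeta)-1+2\alpha.$$

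We have $M\gamma+\zeta+\alpha\le\sigma$, and we may assume $\sigma\le1$. The right side is then at most $2\sigma$. Finally $\mathbb E\|P_\delta-\nu_\delta\|_1\le\alpha\le\sqrt\sigma$, and the lemma follows. □

To pass from distance to entropy, let $P$ be a law on windows with $\|P-U\|_1=\tau$. Then

$$kM-H(P)\le\sum_{P>U}\Bigl[(P-U)\log\frac PU+U\log\frac PU\Bigr]\le\Bigl(kM+\frac1{\ln2}\Bigr)\frac\tau2\le2kM\tau.$$

If $P$ is the window law of a group $G$ in a stationary system, the left side equals $\sum_{i=0}^{M-1}(k-h_i(G))$. With Lemma 4.1 we obtain, for $M\ge2$,

$$k-h_m(G)\le\begin{cases}2kM\tau& \text{if } m<M,\\[2pt] 2kM\tau+N/(M-1)&\text{for all } m\le\infty.\end{cases}\tag{15}$$

### A.2 Stationary distributions are spread out

Lemma A.1 controls most initial states. A stationary distribution depends on the table, and might concentrate on the exceptional ones. The next lemma excludes this.

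**LEMMA A.2.** *In (6), let the entries of $\delta$ be independent, each taking prescribed values on any $i$ coordinates with probability at most $B2^{-i}$. With probability $1-O(2^{-n/5})$, every stationary distribution satisfies $p(x)\le n^62^{-n}$ for all $x$.*

**PROOF.** The *cell* of an internal state is the list of its last $n-k$ bits. Put $v=2^k|\Sigma|$ and $R=\lfloor n/(5\log v)\rfloor$.

*Step 1: thin tables.* Starting from a state $z$, reveal in breadth-first order all entries that can be read within $R$ steps, for arbitrary inputs and noise vectors. There are at most $v^R\le2^{n/5}$ of them. Call an entry a *repeat* if its value lies in the cell of $z$ or of an earlier value. Otherwise it *discovers* its cell.

Call $\delta$ *thin* if there is at most one repeat for every $z$. Each entry is a repeat with conditional probability at most $2^{n/5}B2^{k-n}$. Hence $\delta$ fails to be thin with probability at most

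$$2^n\cdot2^{2n/5}\bigl(2^{n/5}B2^{k-n}\bigr)^2=O(2^{-n/5}).$$

For a thin table, at most $R+1$ sequences of inputs and noise vectors lead from $z$ to a given $z'$ in $R$ steps. To see this, trace a sequence backwards. The entry just used determines the previous state, the input and, with the current state, the noise. That entry is determined by the current cell, except at the cell of the repeat. Following discovering entries backwards leads to cells that were discovered strictly earlier. So once the trace leaves the exceptional cell through its discovering entry, it never returns. The sequence is thus determined by the number of times it uses the repeat.

By (W1) and (W3), a thin table therefore has $\mathbb P(Z_{t+R}=z'\mid X_t)\le C(R+1)2^{-\theta R}$. For large $n$, any initial state, and any set $\Lambda$ of at most $n^3$ internal states, it follows that

$$\mathbb P(Z_t\in\Lambda\text{ for all } t<n^2)\le\bigl(Cn^3(R+1)2^{-\theta R}\bigr)^{n}\le2^{-n}.\tag{16}$$

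*Step 2: a high moment.* Fix $x$ and $z$, and put $F=\mathbb P(Z_{n^2}=z\mid X_0=x,\delta)$. Perform $n$ runs of length $n^2$ from $x$, one after another and independently given $\delta$. Reveal entries only when they are read. Condition on the earlier runs, and suppose that their entries are compatible with some thin table. The next run can end at $z$ in two ways.

First, it may read only entries revealed by the earlier runs. The probability of this does not depend on the other entries, so we may compute it in a compatible thin table. By (16) it is at most $2^{-n}$.

Second, it may reveal new entries. The last of these must have its value in the cell of $z$, or in the cell of one of the at most $n^3$ states at which an entry has been read so far. The probability that some new entry has such a value is at most $n^2(n^3+1)B2^{k-n}$.

Multiplying over the runs gives $\mathbb E[\mathbf 1_{\text{thin}}F^n]\le(Cn^52^{-n})^n$. By Markov's inequality, the probability that $\delta$ is thin and $F>n^62^{-n}$ is at most $(C/n)^n$. A union bound over the $4^n|\Sigma|$ pairs $(x,z)$ shows that, with the stated probability, $F\le n^62^{-n}$ for all of them. Averaging over $x$ with respect to a stationary distribution proves the lemma. □

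### A.3 Proofs of the theorems

Under (10), choose $g_0\in(0,g)$ with $g_0+1/\mu>k$.

**PROOF OF THEOREM 4.3.** The entries of $\delta$ are independent. A uniform table is $(1,0)$-spread. In a simulating table each entry is uniform on a fibre of $\phi$. Such a table is $(2^e,0)$-spread, because the units entering $\phi$ lie in different groups, so that each single group remains uniform.

Apply Lemma A.1(b) with $c=n$ and $T=n^2$, and choose $M$ and $\Delta$ as follows.

- If $\mu<\infty$, then $\mu(k-g_0)^+<1$. Take $M=\lfloor\mu N\rfloor+1$ and $\Delta=\epsilon n$, where $\epsilon>0$ satisfies $g\epsilon+\mu(k-g_0)^+<1$.
- If $\mu=\infty$, then $g_0>k$. Take $\Delta=n/(2g)$ and $M=\lceil2^{\epsilon n}\rceil$, where $0<5\epsilon<\min\{\frac12,\frac{\theta}{2g}\}$.

In both cases $M\sqrt\sigma$ is exponentially small in $n$.

Let $P_{\delta,x,G}$ be the window law of group $G$ from the initial state $x$. Let $\tau_G$ be the distance from $U$ of the window law of $G$ under a stationary distribution. On the event of Lemma A.2, convexity gives

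$$\sum_G\tau_G\le n^62^{-n}\sum_G\sum_x\|P_{\delta,x,G}-U\|_1$$

for all stationary distributions at once. The right side has expectation at most $3n^7|\Sigma|\sqrt\sigma$. By Markov's inequality, $M\sum_G\tau_G$ is exponentially small, except with exponentially small probability. Now sum (15) over the groups, using the first line if $\mu<\infty$ and the second if $\mu=\infty$. This shows that $u_m$ is exponentially small for all $m\le\mu N$. □

**PROOF OF THEOREM 4.4.** Put $d=k\lceil\log n\rceil$, $\Delta=(30/\theta)\log n$ and $\lambda=30+30g/\theta$. Choose the integer $c\in[\lambda\log n,\lambda\log n+d)$ for which $L=(n-c)/d$ is an integer. Let $T=0$, and let $M=\lfloor\mu N\rfloor+1$ if $\mu<\infty$ and $M=n^3$ otherwise.

Let the maps $\delta(\cdot,a)$, $a\in\Sigma$, be independent uniform permutations of $\{0,1\}^{c+d}$. Given fewer than $2\ell$ entries, a further entry is uniform on at least $2^{c+d}-2\ell$ values. For large $n$ the table is therefore $(2,4\ell2^{-c})$-spread.

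For each input and noise vector, (7) is a bijection of the internal states. Hence the product of the uniform distribution and $p^\partial$ is stationary, and Lemma A.1(a) applies to it.

Since $d\to\infty$ and $dL/n\to1$, we have $\beta\to1/\mu$. So $(k-g_0-\beta)^+=0$ for large $n$, and $\sigma=O(n^{-21})$. Let $m$ be the largest depth allowed, that is, $\lfloor\mu N\rfloor$ or $\infty$. By (15), $\mathbb E[k-h_m(G)]=O(n^{-2})$ for each group in $(S_t,D_t)$. Every other group is a delayed copy of one of these and has the same $h_m$. Hence $\mathbb E\,u_m=O(1/n)$, and some table achieves this bound. Smaller depths follow by monotonicity. □

**PROOF OF THEOREM 4.2.** By (9), applied to one group, $u_m+r\ge\rho_m$. This is the upper bound.

Now suppose $u_m+r\le\rho_m+\eta$. Then $r\le\rho_m+\eta$. If $r<\rho_m$, applying (9) to two groups gives $u_m\ge2(\rho_m-r)$, and hence $\rho_m-r\le\eta$. In either case $u_m\le2\eta$, which proves part 1. Next, $h_m(G)-r\ge k-u_m-r\ge k-\rho_m-\eta$, so (8) yields

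$$\mathcal T(G)\ge k-\frac Nm-\rho_m-\eta,\qquad \frac{H(X_0)}m\ge k-h-\rho_m-\eta.$$

These are parts 2 and 3.

For the lower bound, fix $\epsilon>0$. Let $\rho'$ be the least multiple of $\epsilon$ with $\rho'\ge\rho_m$, and put

$$r=\min\{k,\rho'+\epsilon\},\qquad 1/\mu=(k-h-\rho')^+.$$

Then $m\le\mu N$. Condition (10) holds unless $h=0$ and $\rho'\ge k$. In that exceptional case $\rho_m>k-\epsilon$, and the parallel system behind (5) suffices. Otherwise, Theorem 4.3 gives a parallel system with

$$I_m\ge n-r-o(1)\ge n-\rho_m-2\epsilon-o(1).$$

Only finitely many pairs $(r,\mu)$ occur, so the error is uniform in $m$. Since $\epsilon$ was arbitrary, the theorem follows. □

For $h>0$ the exceptional case does not arise. The same argument then shows that the simulating systems of Theorem 4.3, and likewise the sparse systems of Theorem 4.4, come within any fixed tolerance of $I_m^*$ at every depth.

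**PROOF OF COROLLARY 4.5.** Part 1 follows from Theorem 4.3 with $q=0$ and from $I_m\le n-r$. The bounds on $I_m$ and $I_m^*$ in part 2 follow from (9) and (5).

For the last claim, fix $0<\mu_0<1/(k-h)$ and put $m_0=\lfloor\mu_0N\rfloor$. By Theorem 4.3, with probability tending to one, $h_{m_0}(G)=k-o(1)$ for all groups and all stationary distributions. By (8),

$$h_m(G)\ge h_\infty(G)\ge k-1/\mu_0-o(1),\qquad h_\infty(G)\le h.$$

For finite $m\ge\mu N$, determinism gives

$$m_0h_{m_0}(G)+(m-m_0)h_m(G)\le H(Y_1,\dots,Y_m)\le N+mh.$$

Therefore

$$h_m(G)-h\le\frac{1-\mu_0(k-h)}{\mu-\mu_0}+o(1).$$

Let $\mu_0$ increase to $1/(k-h)$, which is less than $\mu$. Both bounds on $h_m(G)$ tend to $h$. □

**PROOF OF COROLLARY 4.6.** Apply Theorem 4.3 with $q=0$ and $\mu=1/k$, and let $\delta$ satisfy its conclusion. Write $K=K_{\delta,0}$. Since $m$ is fixed, Pinsker's inequality shows the following for large $n$: in every stationary distribution, every group displays every word of length $m+1$ with probability at least $2^{-k(m+1)-1}$. Let $p$ maximize $I_m(\cdot,K)$ among the stationary distributions.

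Let $(\tilde p,\tilde K)$ be a system whose internal kernel differs from that of $K$ by at most $\epsilon$ in each entry. Let $\omega\le\epsilon$ be its stationary probability of the event $Z_1\ne\delta(X_0)$. Its noise is at least $\omega\log(1/\epsilon)$, and $\|\tilde pK-\tilde p\|_1\le2\omega$.

Let $\bar K$ be the Cesàro limit of the powers of $K$. Then $\mathrm{Id}-\bar K=(\mathrm{Id}-K)\Gamma$, where $\Gamma=(\mathrm{Id}-K+\bar K)^{-1}$. So $\hat p=\tilde p\bar K$ is stationary for $K$, and $\|\hat p-\tilde p\|_1=O(\omega)$. Here and below the constants depend only on $K$ and $m$.

The perturbed system departs from $\delta$ within $m$ steps with probability at most $m\omega$. Hence the laws of $(X_0,\dots,X_m)$ under $(\tilde p,\tilde K)$ and $(\hat p,K)$ differ by $O(\omega)$. Entropy is Lipschitz where all probabilities are bounded below. For small $\epsilon$ we conclude that

$$I_m(\tilde p,\tilde K)\le I_m(\hat p,K)+O(\omega)-\omega\log(1/\epsilon)\le I_m(p,K).\qquad\square$$
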